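\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\sA}{\mathsf A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bary}{\operatorname{bar}}
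\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Uniform Statistical Convergence of Multi-Marginal Sinkhorn Estimators
with Stretched-Exponential Dependence on the Regularization Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the constant in the $n^{-1/2}$ rate of the empirical Sinkhorn
estimator depends on the regularization parameter $\eps$ when the cost is fixed
and the supports may be arbitrarily disconnected. Consider three or more
marginals on $[0,1]^d$, $d\ge2$, that satisfy a lower-mass condition. For the
quadratic cost, the minimax constant is neither polynomial nor exponential in
$1/\eps$. It is $\exp(\Theta(\eps^{-d/(d+2)}))$. This holds for the gradients
of the potentials in supremum norm, for probabilities under the entropic
coupling, and for the entropic barycenter in total variation. Until the sample
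size reaches the same stretched-exponential order, the minimax rate is
$n^{-1/4}$ up to powers of $\eps$. For the costs $\sum_{i<j}|x_i-x_j|^s$,
$0<s\le2$, the exponent is $d/(d+s)$. The upper bound combines a local energy
estimate with a determinant bound for weighted least squares. The lower bound
embeds a chain of doubling devices in the triangular lattice. The constant is
polynomial as soon as all but two of the supports are connected.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $\Omega=[0,1]^d$, and let $\mu_1,\dots,\mu_m$, $m\ge2$, be probability
measures on $\Omega$ with supports $\cX_1,\dots,\cX_m$. Write
$\mu=\bigotimes_j\mu_j$ and $\mu_{-i}=\bigotimes_{j\ne i}\mu_j$. For a
continuous cost $c:\Omega^m\to\R$ and $\eps>0$, the entropic coupling $\pi$
minimizes $\int c\dd\pi+\eps\,\KL(\pi\mid\mu)$ among measures with marginals
$\mu_1,\dots,\mu_m$. Its density $p$ with respect to $\mu$ is characterized by
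the Schr\"odinger system
\begin{equation}
 p=\exp\Bigl(\frac{f_1\oplus\dots\oplus f_m-c}{\eps}\Bigr),
 \qquad
 \int p(x,y)\,\mu_{-i}(\mathrm dy)=1
 \quad(x\in\Omega,\ 1\le i\le m).
 \label{eq:system}
\end{equation}
Once $i$ is fixed, $(x,y)$ denotes the point with $i$th coordinate $x$ and
remaining coordinates $y$. Each potential $f_i$ is unique up to an additive
constant \cite{CarlierLaborde2020,DiMarinoGerolin2020}. The main examples are
\[
 c_s(z)=\sum_{i<j}|z_i-z_j|^s,\qquad 0<s\le2.
\]
The cost $c_2$ is that of the Wasserstein barycenter problem
\cite{AguehCarlier2011}.

Put $\bary(z)=m^{-1}\sum_jz_j$, and let $g_\eps$ be the centered Gaussian
density on $\R^d$ with covariance $\eps(2m^2)^{-1}I$. The entropic maps and the
entropic barycenter are
\[
 T_i(x)=\int\bary(x,y)\,p(x,y)\,\mu_{-i}(\mathrm dy),
 \qquad
 \varrho(w)=\int g_\eps\bigl(w-\bary(z)\bigr)\,\pi(\mathrm dz).
\]
For $c_2$ one has $\nabla f_i(x)=2m(x-T_i(x))$. In this case $\varrho$ is the
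law of the free variable $w$ in the entropic problem with cost
$m\sum_i|z_i-w|^2=c_2(z)+m^2|w-\bary(z)|^2$ and Lebesgue reference measure for
$w$.

We observe $m$ independent samples of size $n$, one from each $\mu_i$.
Substituting the empirical measures $\wh\mu_i$ for $\mu_i$ gives the empirical
Sinkhorn estimators $\wh f_i,\wh p,\wh\pi,\wh T_i,\wh\varrho$. For a Borel set
$E\subset\Omega^m$, consider the losses
\[
 \cL^{\rm map}=\max_i\sup_{\cX_i}|\wh T_i-T_i|,\qquad
 \cL^{\rm set}=|\wh\pi(E)-\pi(E)|,\qquad
 \cL^{\rm bar}=\|\wh\varrho-\varrho\|_{L^1},
\]
which we call the \emph{primal losses}, and the quotient supremum loss
$\cL^{\rm pot}=\frac12\max_i\osc_{\cX_i}(\wh f_i-f_i)$.

For $m=2$, Belomestny \cite{Belomestny2026} bounded $\cL^{\rm pot}$ by
$e^{C/\eps}n^{-1/2}$. He showed that the constant becomes polynomial under two
hypotheses. One concerns the complexity of the normalized kernel sections,
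whose envelope is controlled by a lower-mass condition. The other is a
residual-stability estimate, which he points out may fail on highly
disconnected domains. This leaves the question of what the dependence on
$\eps$ is for a fixed cost when only the lower-mass condition is assumed. We
answer it for any number of marginals, and find a third regime between the
polynomial and the exponential one. Throughout,
\[
 \alpha=\frac d{d+s},\qquad
 R_{n,\eps}(\lambda)=
 \min\bigl\{n^{-1/4},\ \exp(\lambda\eps^{-\alpha})\,n^{-1/2}\bigr\}.
\]

\paragraph{Contributions.}
\begin{enumerate}
\item
For every cost of H\"older smoothness $s\in(0,2]$ and all marginals satisfying
the lower-mass condition, each primal loss has expectation at most
$\eps^{-C}R_{n,\eps}(C)$ (Theorem~\ref{thm:upper}). No connectivity is needed,
and the constant of the parametric rate is subexponential in $1/\eps$.

\item
For the costs $c_s$, $d\ge2$ and $m\ge3$, no estimator has worst-case risk
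below $\eps^{C}R_{n,\eps}(\kappa)$, for some $\kappa>0$, all small $\eps$ and
all $n$ (Theorem~\ref{thm:lower}). The exponent $\alpha$ is therefore sharp.
In particular, no bound of the form $\eps^{-C}n^{-1/2}$ holds on this class for
the entropic barycenter of three measures in the plane.

\item
We classify the optimal constant of the $n^{-1/2}$ rate by the number $\ell$
of supports that are allowed to be disconnected
(Corollary~\ref{cor:classification}). For $c_s$ and $d\ge2$ it is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
 & potentials modulo constants & maps, coupling, barycenter\\ \hline
 $\ell\le1$ & at most $\eps^{-C}$ & at most $\eps^{-C}$\\
 $\ell=2$ & $\exp(\Theta(1/\eps))$ & at most $\eps^{-C}$\\
 $\ell\ge3$ & $\exp(\Theta(1/\eps))$ & $\exp(\Theta(\eps^{-d/(d+s)}))$
\end{tabular}
\end{center}
The bottom right entry is the main result.
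\end{enumerate}

\section{Literature overview}
\label{sec:literature}

\paragraph{Statistical estimation with two marginals.}
Rigollet and Stromme \cite{RigolletStromme2025} proved parametric rates for
potentials, maps and densities, with constants exponential in $1/\eps$.
Stromme \cite{Stromme2023} obtained polynomial constants, at rate $n^{-1/4}$
for arbitrary marginals and at rate $n^{-1/2}$ under a manifold assumption.
Gonz\'alez-Sanz, Nutz and Stromme \cite{GonzalezSanzNutzStromme2026} proved
polynomial parametric bounds for potentials on convex supports. Leung, Okada
and Wong \cite{LeungOkadaWong2026} determined, up to logarithms, the minimax
Hellinger risk for the coupling density when $d>2s$ and
$\eps\lesssim1/\log n$. That risk also decays like $n^{-1/4}$. Their lower
bound uses the sensitivity of the Hellinger distance to small entries of the
coupling, and does not apply to bounded linear functionals.

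\paragraph{Several marginals and barycenters.}
Well-posedness and stability of \eqref{eq:system} are studied in
\cite{CarlierLaborde2020,DiMarinoGerolin2020,CarlierChizatLaborde2024}.
Eckstein and Nutz \cite{EcksteinNutz2022} proved H\"older stability of the
coupling and, for bounded costs, Lipschitz stability with an exponential
constant. Li and Chen \cite{LiChen2025} obtained parametric rates for the
multi-marginal problem and its barycenter at fixed $\eps$. For doubly
regularized barycenters, Chizat \cite{Chizat2023} proved the rate $n^{-1/2}$
in relative entropy, which gives $n^{-1/4}$ in total variation.

\paragraph{Weighted least squares and three-way transportation.}
Weighted least-squares coefficients are bounded uniformly in the weights. This
fact is associated with Dikin, Stewart and Todd; see \cite{Stewart1989}. We use
its proof by the Cauchy--Binet formula, as in \cite{BenTalTeboulle1990}. Our
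packing estimate is a quantitative form of Minty's parametrization of monotone
sets, as used for optimal plans in \cite{McCannPassWarren2012}. De Loera and
Onn \cite{DeLoeraOnn2006} showed that three-way transportation programs encode
arbitrary linear programs. Spieksma and Woeginger
\cite{SpieksmaWoeginger1996} used planar configurations of triangles to prove
hardness of geometric three-dimensional assignment. Our lower-bound
construction is in the spirit of these two works.

\paragraph{Positioning of the present work.}
As in \cite{Belomestny2026}, we separate an empirical residual from a
deterministic stability estimate. The $n^{-1/4}$ half of the upper bound is the
known entropy argument of \cite{EcksteinNutz2022,Stromme2023}. The new
ingredients are a subexponential stability estimate that needs no
connectivity, and a construction showing that it is sharp. To our knowledge,
earlier parametric bounds for $m\ge3$ and general supports have exponential or
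unspecified constants, and no superpolynomial lower bound was known for these
losses under the lower-mass condition.

\section{Parametric Rates with Stretched-Exponential Dependence}
\label{sec:upper}

\subsection{Deterministic Residual Stability}

\begin{assumption}
\label{ass:cost}
There are $s\in(0,2]$, $L\ge1$ and functions $q_i:\Omega^m\to\R^d$ with
$|q_i|\le L$ such that, for each coordinate $i$, all $x,x'\in\Omega$ and all
$y\in\Omega^{m-1}$,
\[
 |c(x',y)-c(x,y)-q_i(x,y)\cdot(x'-x)|\le L|x'-x|^s .
\]
\end{assumption}

The cost $c_s$ satisfies this with $q_i=0$ if $s\le1$, and with
$q_i=\nabla_ic_s$ if $s>1$. The next assumption is the lower-mass condition of
\cite[Lemma~4.8]{Belomestny2026}. Balls are closed.

\begin{assumption}
\label{ass:mass}
There are $b\in(0,1]$ and $\mathfrak d>0$ such that
$\mu_i(B(x,r))\ge br^{\mathfrak d}$ for all $i$, $x\in\cX_i$ and $0<r\le1$.
\end{assumption}

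Assumption~\ref{ass:cost} is in force throughout, and $0<\eps\le1/2$. Large
constants $C$ and small constants $\kappa>0$ depend only on
$d,m,s,L,b,\mathfrak d$ and may change from line to line. For a signed measure,
$\|\cdot\|$ is the total mass of its variation. Set
\[
 r_\eps=\bigl(\eps/(2Lm)\bigr)^{1/(s\wedge1)}.
\]
Moving one coordinate by at most $r_\eps$ changes $c$ by at most $\eps/m$. By
\eqref{eq:system}, the same holds for each potential, whatever the marginals
are. Hence
\begin{equation}
 p(x',y)\le e^{2/m}p(x,y)\qquad\text{if }|x-x'|\le r_\eps .
 \label{eq:harnack}
\end{equation}
Similarly, $\osc f_i\le\osc c\le C$. We also use the standard fact that a
probability measure on a finite product set with weights proportional to
$\exp((F_1\oplus\dots\oplus F_m-c)/\eps)$ is the entropic coupling of its own
marginals.

\begin{lemma}
\label{lem:packing}
Fix $i$ and $0<t\le1$. Suppose that any two distinct members $(x,y)$,
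$(x',y')$ of a subset of $\Omega^m$ satisfy
\begin{equation}
 c(x,y')+c(x',y)-c(x,y)-c(x',y')>t .
 \label{eq:increment}
\end{equation}
Then the subset has at most $Ct^{-d/s}$ elements.
\end{lemma}

\begin{definition}
A \emph{finite model} consists of probability measures $\rho_1,\dots,\rho_m$
with finite supports $S_i\subset\Omega$. It is \emph{$\beta$-thick} if
$\rho_i(B(x,r_\eps))\ge\beta$ for all $i$ and $x\in S_i$. A function on
$S=\prod_iS_i$ is \emph{additive} if it has the form
$a_1\oplus\dots\oplus a_m$.
\end{definition}

In the next two lemmas, $\pi$ is the entropic coupling of a finite model,
$\phi:S\to[-1,1]$, and $a=a_1\oplus\dots\oplus a_m$ is the orthogonal
projection of $\phi$ onto the additive functions in $L^2(\pi)$. The $a_i$ are
the derivatives of $\int\phi\dd\pi$ with respect to the marginals.

\begin{lemma}
\label{lem:local}
Suppose that the model is $\beta$-thick.
\begin{enumerate}
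\item[(i)] If $x,x'\in S_i$ and $|x-x'|\le r_\eps$, then
$|a_i(x)-a_i(x')|\le13\beta^{-1/2}$.
\item[(ii)] For $0<\lambda\le1/\eps$, each $S_i$ has a partition into at most
$C(\lambda\eps)^{-d/s}$ cells, on each of which
$\osc a_i\le Ce^{\lambda/2}\beta^{-m/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:global}
Suppose that $S_1,\dots,S_m$ are partitioned into $N$ cells in total, and that
$\osc a_i\le\omega$ on every cell of $S_i$. Form the $0$--$1$ matrix with rows
indexed by $z\in S$ and columns indexed by cells, in which row $z$ marks the
$m$ cells of $z_1,\dots,z_m$. If all its minors are at most $\Delta\ge1$ in
absolute value, then $a=a_1'\oplus\dots\oplus a_m'$ with
\[
 \max_i\|a_i'\|_\infty\le\omega+N\Delta(1+m\omega).
\]
\end{lemma}

Hadamard's inequality allows $\Delta=m^{N/2}$. The logarithm of the resulting
bound is of order $\lambda+(\lambda\eps)^{-d/s}$, and the two terms balance at
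$\lambda=\eps^{-\alpha}$.

\begin{theorem}
\label{thm:stability}
Let $(\rho_i)$ and $(\rho_i')$ be $\beta$-thick finite models with the same
supports, and let $\pi,\pi'$ be their entropic couplings. Then
\[
 \|\pi-\pi'\|\le\beta^{-m/2}\exp(C\eps^{-\alpha})
 \sum_{i=1}^m\|\rho_i-\rho_i'\| .
\]
\end{theorem}

\subsection{The Stretched-Exponential Theorem}

Let $\wh\mu=\bigotimes_i\wh\mu_i$. Let $\wt\pi$ be the probability measure
proportional to $p\,\wh\mu$, where $p$ is the population density, and let
$\wt\mu_i$ be its marginals. Then $\wt\pi$ and $\wh\pi$ are the entropic
couplings of two finite models with the same supports. For $\delta\in(0,1)$,
put $n_\delta=n/\log(e/\delta)$.

\begin{lemma}
\label{lem:empirical}
Under Assumption~\ref{ass:mass}, for each Borel set $E$ there is a random
variable $Z\ge0$ with
\[
 \E Z\le\eps^{-C}n^{-1/2},\qquad
 \Prob\bigl(Z>\eps^{-C}n_\delta^{-1/2}\bigr)\le\delta,
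\]
such that the following hold on $\{Z\le1/2\}$, with
$D=\|\wh\pi-\wt\pi\|+Z$.
\begin{enumerate}
\item[(i)] The models $(\wh\mu_i)$ and $(\wt\mu_i)$ are $\eps^C$-thick,
$\|\wh\mu_i-\wt\mu_i\|\le4Z$, and the $i$th sample is $r_\eps/4$-dense in
$\cX_i$.
\item[(ii)] Each primal loss is at most $\eps^{-C}D$.
\item[(iii)] For $x,x'\in\cX_i$, the quantity
$|(\wh f_i-f_i)(x)-(\wh f_i-f_i)(x')|$ is at most $e^{C/\eps}D$. It is at most
$\eps^{-C}D$ if $|x-x'|\le r_\eps$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:cost} and~\ref{ass:mass}, each primal loss $\cL$
satisfies, for all $n\ge1$ and $\delta\in(0,1)$,
\[
 \E\cL\le\eps^{-C}R_{n,\eps}(C),\qquad
 \Prob\bigl(\cL>\eps^{-C}R_{n_\delta,\eps}(C)\bigr)\le\delta .
\]
The constant does not depend on $E$. Moreover,
$\E\cL^{\rm pot}\le e^{C/\eps}n^{-1/2}$.
\end{theorem}

\section{Parametric Rates with Polynomial Dependence}
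\label{sec:polynomial}

The incidence matrix of a bipartite graph is totally unimodular. Large minors
in Lemma~\ref{lem:global} therefore require a third marginal with many cells.
Call two points of $S_i$ \emph{chain-connected} if they are joined by a
sequence in $S_i$ with steps of length at most $r_\eps$.

\begin{proposition}
\label{prop:poly}
In Theorem~\ref{thm:stability}, suppose that $S_3,\dots,S_m$ have at most $k$
chain components in total. Then
$\|\pi-\pi'\|\le\beta^{-1/2}\eps^{-C(k+1)}\sum_i\|\rho_i-\rho_i'\|$.
\end{proposition}

\begin{theorem}
\label{thm:poly}
Let Assumptions~\ref{ass:cost} and~\ref{ass:mass} hold.
\begin{enumerate}
\item[(i)] If $\cX_3,\dots,\cX_m$ have at most $k$ connected components in
total, then each primal loss satisfies $\E\cL\le\eps^{-C(k+1)}n^{-1/2}$.
\item[(ii)] If $\cX_2,\dots,\cX_m$ are connected, then
$\E\cL^{\rm pot}\le\eps^{-C}n^{-1/2}$.
\end{enumerate}
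Both bounds hold with probability at least $1-\delta$ when $n$ is replaced by
$n_\delta$.
\end{theorem}

For $m=2$, part (i) applies with $k=0$. The phenomenon of the next section thus
requires three marginals.

\section{A matching minimax lower bound for three or more marginals}
\label{sec:lower}

In this section $c=c_s$ and $d\ge2$. In the first two subsections $m\ge3$.

\subsection{A triangular submodel}

Give $v\in\Z^2$ the colour $\chi(v)\in\{1,2,3\}$ congruent to $v_1+v_2$ modulo
$3$. A \emph{face} of a set $V\subset\Z^2$ is a subset of $V$ of the form
$\{v,v+e_1,v+e_1+e_2\}$ or $\{v,v+e_2,v+e_1+e_2\}$. Each face has one vertex of
each colour. We construct a set $V$ on which the equations ``the sum over each
face is zero'' force repeated doubling. Fix integers
\[
 M\ge20,\qquad W=3M+2,\qquad H=\lfloor M^{d-1}/20\rfloor,\qquad 1\le k\le MH.
\]

\paragraph{The circuit.}
We first define a subgraph $G$ of the grid
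$\{0,\dots,W\}\times\{0,\dots,4H-1\}$, some of whose edges carry a label in
$\{1,2,3\}$. The \emph{ground} consists of column $W$ and the segments from
$(1,4l)$ to $(W,4l)$, $0\le l<H$. The \emph{signal path} starts with
$(1,0),(0,0),(0,1)$. For each $l$ it then follows the segments
\[
 (0,4l+1)\to(W-1,4l+1)\to(W-1,4l+3)\to(0,4l+3)\to(0,4l+5),
\]
the last one being omitted when $l=H-1$. A \emph{slot} is a quadruple
$u_r=(3j+r,4l+1)$, $r=0,1,2,3$, with $0\le j<M$. In each of the first $k$ slots
along the signal path, we make three changes:
\begin{itemize}
\item label the edges $u_0u_1$, $u_1u_2$, $u_2u_3$ by $1,1,3$;
\item join $u_1$ and $u_2$ to the ground vertices below them, with labels $3$
and $2$;
\item add the path $u_1,\,u_1+e_2,\,u_2+e_2,\,u_3+e_2,\,u_3$, and label its
last edge by $2$.
\end{itemize}
A \emph{cluster} is a component of $G$ after the labelled edges are deleted.
The clusters are the ground cluster $O$ and the clusters $Q_j,R_j,P_j$ of
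$u_1,u_2,u_3$ in the $j$th slot, $1\le j\le k$. Write $\cC\sim_i\cC'$ for an
edge labelled $i$ between two clusters. With $P_0=O$, the complete list is
\begin{equation}
 P_{j-1}\sim_1Q_j,\quad Q_j\sim_1R_j,\quad Q_j\sim_3O,\quad
 R_j\sim_2O,\quad Q_j\sim_2P_j,\quad R_j\sim_3P_j .
 \label{eq:contacts}
\end{equation}

\paragraph{The lattice set.}
Replace each vertex $u$ of $G$ by the square $10u+[0,2]^2$, and each unlabelled
edge from $u$ to $u+e_1$ by $10u+[2,10]\times[0,2]$. Replace an edge from $u$
to $u+e_1$ with label $i$ by the two \emph{arms}
\[
 10u+[2,t]\times[1,2]\qquad\text{and}\qquad10u+[t,10]\times[0,1].
\]
They are assigned to the clusters of $u$ and $u+e_1$, respectively. They meet
only at the \emph{pinch} $10u+(t,1)$, and $t\in\{5,6,7\}$ is chosen so that the
pinch has colour $i$. Vertical edges are treated by exchanging the coordinates.
Let $V$ be the set of lattice points in all these rectangles, and $V_\cC$ the
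part assigned to the cluster $\cC$.

Let $F$ be the number of faces of $V$. For $a\in\R^V$ and a face $\tau$, put
$(\sA a)(\tau)=\sum_{v\in\tau}a(v)$. Let $\sigma$ be the smallest nonzero
singular value of $\sA$, and choose corresponding singular vectors $a,\phi$,
normalized so that
\begin{equation}
 \phi=\sA a,\qquad\|\phi\|_2=1,\qquad\|a\|_2=1/\sigma,\qquad
 \|\sA^{\!\top}\phi\|_2=\sigma .
 \label{eq:singular}
\end{equation}

\begin{lemma}
\label{lem:circuit}
\begin{enumerate}
\item[(i)] $F\le CM^d$, and each vertex lies in at least one and at most six
faces. Each face lies in exactly one $V_\cC$. Each pinch lies in exactly two
faces, one in each of its clusters.
\item[(ii)] $\kappa F^{-3/2}2^{-k}\le\sigma\le2^{1-k}$.
\item[(iii)] If $\sigma\le1/(18F^2)$, then some face $\tau_0$ containing a
pinch has $|\phi(\tau_0)|\ge1/(36F^2)$.
\end{enumerate}
\end{lemma}

\paragraph{Folding into the cube.}
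Take a Hamiltonian path of the grid $\{0,\dots,M-1\}^{d-1}$, multiply it by
two, and insert the midpoints of its edges. This gives a lattice path
$\gamma(0),\dots,\gamma(2M^{d-1}-2)$ in $\Z^{d-1}$. Define an injection
$\iota:V\to\Omega$ by
\[
 \iota(v)=h\bigl(\sqrt2\,v_1,\ \sqrt3\,\gamma(v_2)\bigr),\qquad h=\frac1{100M}.
\]
A \emph{triple} $\tau$ consists of one vertex $v^i\in V$ of each colour $i$. We
identify it with $(\iota(v^1),\iota(v^2),\iota(v^3),0,\dots,0)\in\Omega^m$. Put
$\bar c(\tau)=\sum_{1\le i<j\le3}|\iota(v^i)-\iota(v^j)|^s$. This differs from
$c_s(\tau)$ by an additive function.

\begin{lemma}
\label{lem:folding}
\begin{enumerate}
\item[(i)] All faces have the same cost $\bar c(\tau)=c_*$. Every other triple
has $\bar c(\tau)\ge c_*+\kappa h^s$.
\item[(ii)] Distinct faces satisfy $|\bary(\tau)-\bary(\tau')|\ge h/m$.
\item[(iii)] For $v\in V$ and $0<r\le1$, the ball $B(\iota(v),r)$ contains the
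images of at least $\kappa_d(rM)^d$ vertices of colour $\chi(v)$, where
$\kappa_d>0$ depends only on $d$.
\end{enumerate}
\end{lemma}

\subsection{Sensitivity of the triangular model}

For $|\theta|\le\sigma$, let $\pi^\theta$ be the probability measure on triples
with weights proportional to
\[
 w_\theta(\tau)=
 \exp\Bigl(\theta\sum_{v\in\tau}a(v)-\frac{\bar c(\tau)-c_*}{\eps}\Bigr).
\]
It is exactly the entropic coupling, for the cost $c_s$, of its marginals
$\mu_1^\theta,\mu_2^\theta,\mu_3^\theta,\delta_0,\dots,\delta_0$. Denote its
maps and its barycenter by $T_i^\theta$ and $\varrho^\theta$.

\begin{lemma}
\label{lem:sensitivity}
There are constants $\kappa_1,\eps_0>0$, and $b_d\in(0,1/3]$ depending only on
$d$, with the following property. Let $\eps\le\eps_0$,
$M=\lfloor\kappa_1\eps^{-1/(d+s)}\rfloor$,
$1+4\log_2(1/\eps)\le k\le MH$ and $0<\theta\le\sigma$. Then:
\begin{enumerate}
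\item[(i)] the marginals of $\pi^{\pm\theta}$ satisfy
Assumption~\ref{ass:mass} with $b=b_d$ and $\mathfrak d=d$;
\item[(ii)] $|\mathrm d\mu_i^\theta/\mathrm d\mu_i^{-\theta}-1|\le
C\theta\sigma$ for $i=1,2,3$;
\item[(iii)] for the face $\tau_0$ of Lemma~\ref{lem:circuit}, with pinch $v$
of colour $i$, each of
\[
 |T_i^\theta(\iota(v))-T_i^{-\theta}(\iota(v))|,\qquad
 |\pi^\theta(\tau_0)-\pi^{-\theta}(\tau_0)|,\qquad
 \|\varrho^\theta-\varrho^{-\theta}\|_{L^1}
\]
is at least $\eps^4\theta$.
\end{enumerate}
\end{lemma}

\subsection{The minimax lower bounds}

Fix $b\le b_d$ and $\mathfrak d\ge d$. For $0\le\ell\le m$, let
$\mathfrak M_\ell$ be the class of $(\mu_1,\dots,\mu_m)$ that satisfy
Assumption~\ref{ass:mass} and have $\cX_i$ connected for $i>\ell$. For each of
the four losses, let $\mathcal R_{n,\eps}(\ell)$ be the infimum, over all
measurable estimators, of the largest expected loss on $\mathfrak M_\ell$. For
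$\cL^{\rm set}$ we then take the supremum over $E$, so the estimator knows the
set.

\begin{theorem}
\label{thm:lower}
Let $d\ge2$ and $3\le\ell\le m$. For each primal loss, all sufficiently small
$\eps$ and all $n\ge1$,
\[
 \mathcal R_{n,\eps}(\ell)\ge\eps^{C}
 \min\bigl\{n^{-1/4},\ \exp(\kappa\eps^{-d/(d+s)})\,n^{-1/2}\bigr\}.
\]
\end{theorem}

\begin{proposition}
\label{prop:potential-lower}
Let $2\le\ell\le m$. For the loss $\cL^{\rm pot}$, all sufficiently small
$\eps$ and all $n\le\kappa e^{1/\eps}$, one has
$\mathcal R_{n,\eps}(\ell)\ge\kappa$.
\end{proposition}

\begin{corollary}
\label{cor:classification}
As $\eps\downarrow0$, the constant
$\sup_{n\ge1}\sqrt n\,\mathcal R_{n,\eps}(\ell)$ obeys the table of
Section~\ref{sec:introduction}, and the empirical Sinkhorn estimator attains
the stated orders. In particular, for $\ell\ge3$ and each primal loss,
\[
 \kappa\,\eps^{-d/(d+s)}
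 \le\log\sup_{n\ge1}\sqrt n\,\mathcal R_{n,\eps}(\ell)
 \le C\,\eps^{-d/(d+s)} .
\]
\end{corollary}

\begin{remark}
Lemma~\ref{lem:sensitivity} with $k=MH$ shows that the exponent $\alpha$ in
Theorem~\ref{thm:stability} is also sharp. With $\theta=\sigma$, it gives a
scaling of the Gibbs kernel whose marginal error is $O(\sigma^2)$ and whose
distance from the true coupling is at least $\eps^4\sigma$. For three
marginals, a stopping rule based only on the size of the marginal error
therefore certifies no more than its square root, up to powers of $\eps$, until
that error is stretched-exponentially small.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under the lower-mass condition, one disconnected support leaves all constants
polynomial. With two, the potentials can be exponentially hard to estimate,
while the coupling and the maps keep polynomial constants. With three, the
constant for the coupling, the maps and the barycenter is
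$\exp(\Theta(\eps^{-d/(d+s)}))$, and the minimax rate is $n^{-1/4}$, up to
powers of $\eps$, over a stretched-exponential range of sample sizes.

The bounds determine the power of $\eps$ in the exponent, but not its
coefficient or the polynomial prefactors. The least favourable marginals depend
on $\eps$ and $n$. We have not determined the optimal constant for $d=1$, or
for the coupling when Assumption~\ref{ass:mass} is dropped.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Put $u=t/(4L)$ and $\Lambda=2Lu^{1-2/s}\ge2L$. Distinguishing $|z|^s\le u$ from
$|z|^s>u$ gives $2L|z|^s\le t/2+\Lambda|z|^2$. For two members of the set,
write $z=x-x'$, $q=q_i(x,y)$ and $q'=q_i(x',y')$. By
Assumption~\ref{ass:cost}, the left side of \eqref{eq:increment} is at most
$2L|z|^s-(q-q')\cdot z$. Hence
\[
 \frac t2<\Lambda|z|^2-(q-q')\cdot z
 \le\Lambda\Bigl|z-\frac{q-q'}{2\Lambda}\Bigr|^2 .
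\]
The points $x-q/(2\Lambda)$ are therefore separated by
$(t/(2\Lambda))^{1/2}=u^{1/s}$. They lie within distance $1/4$ of $\Omega$, so
there are at most $Cu^{-d/s}$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $p$ be the density of $\pi$ with respect to $\bigotimes_j\rho_j$. Since $a$
is a projection of $\phi$, we have $\|a\|_{L^2(\pi)}\le1$.

(i) Let $K_x=p(x,\cdot)\rho_{-i}$ be the conditional law of the other
coordinates, and put $a_{-i}=\bigoplus_{j\ne i}a_j$. Orthogonality of $\phi-a$
to functions of the $i$th coordinate gives
\[
 a_i(x)=K_x\phi(x,\cdot)-K_xa_{-i}.
\]
Also $\int\Var_{K_x}(a_{-i})\,\rho_i(\mathrm dx)\le\|a\|^2_{L^2(\pi)}\le1$. By
thickness, some $x''\in S_i\cap B(x,r_\eps)$ has
$\Var_{K_{x''}}(a_{-i})\le1/\beta$. By \eqref{eq:harnack}, $K_x\le eK_{x''}$
and $K_{x'}\le e^2K_{x''}$. Thus $K_xa_{-i}$ and $K_{x'}a_{-i}$ differ from
$K_{x''}a_{-i}$ by at most $e\beta^{-1/2}$ and $e^2\beta^{-1/2}$. It follows
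that $|a_i(x)-a_i(x')|\le2+(e+e^2)\beta^{-1/2}\le13\beta^{-1/2}$.

(ii) Let $z\in S$ satisfy $p(z)\ge e^{-\lambda}$. By \eqref{eq:harnack}, the
set $\prod_jB(z_j,r_\eps)$ has $\pi$-mass at least $e^{-2-\lambda}\beta^m$. It
therefore contains a point $z'\in S$ with
$|a(z')|\le e^{1+\lambda/2}\beta^{-m/2}$. Applying (i) in each coordinate, we
obtain
\begin{equation}
 |a(z)|\le Ce^{\lambda/2}\beta^{-m/2}
 \qquad\text{whenever }p(z)\ge e^{-\lambda}.
 \label{eq:near-contact}
\end{equation}
For $x\in S_i$, let $y(x)\in\prod_{j\ne i}S_j$ maximize $p(x,\cdot)$. Then
$p(x,y(x))\ge1$ by \eqref{eq:system}. Choose a maximal set of \emph{centres} in
$S_i$ such that the points $(x,y(x))$ pairwise satisfy \eqref{eq:increment}
with $t=\lambda\eps$. By Lemma~\ref{lem:packing}, there are at most
$C(\lambda\eps)^{-d/s}$ centres. By maximality, each $x\in S_i$ can be assigned
to a centre $x'$ for which \eqref{eq:increment} fails. With $y=y(x)$ and
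$y'=y(x')$, this means
\[
 p(x,y')\,p(x',y)\ge e^{-\lambda}p(x,y)\,p(x',y').
\]
Since $p(x',y)\le p(x',y')$, we get $p(x,y')\ge e^{-\lambda}$. Now
$a_i(x)-a_i(x')=a(x,y')-a(x',y')$, and \eqref{eq:near-contact} bounds both
terms. The cells are the sets of points assigned to a common centre.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Write $a_i=\bar a_i+\eta_i$, where $\bar a_i$ is constant on cells and
$|\eta_i|\le\omega$. Put $\bar a=\bigoplus_i\bar a_i$ and
$\psi=\phi-\bigoplus_i\eta_i$, so that $|\psi|\le1+m\omega$. The function
$\psi-\bar a=\phi-a$ is orthogonal to every additive function. Hence $\bar a$
is the $L^2(\pi)$ projection of $\psi$ onto the column space of the matrix in
the statement.

Let $\mathsf B$ consist of a maximal independent set of its columns, and let
$\mathsf D$ be the diagonal matrix with entries $\pi(z)>0$. Then
$\bar a=\mathsf Bu$, where
$\mathsf B^{\top}\mathsf D\mathsf Bu=\mathsf B^{\top}\mathsf D\psi$. Let
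$\mathsf B^{(j)}$ be $\mathsf B$ with column $j$ replaced by $\psi$. Cramer's
rule and the Cauchy--Binet formula give
\[
 u_j=\frac{\sum_I\pi_I\det\mathsf B_I\,\det\mathsf B_I^{(j)}}
          {\sum_I\pi_I(\det\mathsf B_I)^2},
 \qquad\pi_I=\prod_{z\in I}\pi(z),
\]
where $I$ ranges over the sets of rows for which $\mathsf B_I$ is square.
Expansion along column $j$ shows that
$|\det\mathsf B_I^{(j)}|\le N\Delta(1+m\omega)$. Since $\det\mathsf B_I$ is an
integer, $|\det\mathsf B_I|\le(\det\mathsf B_I)^2$. Therefore
$|u_j|\le N\Delta(1+m\omega)$. Extend $u$ by zero to the discarded columns, and
let $a_i'(x)$ be $\eta_i(x)$ plus the entry of $u$ for the cell of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
For $t\in[0,1]$, let $\pi^t$ be the entropic coupling of the marginals
$(1-t)\rho_i+t\rho_i'$, which form a $\beta$-thick model. The measures
proportional to $\exp(\text{additive}-c/\eps)$ form an exponential family on
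the finite set $S$, and their marginals are the mean parameters. The
mean-value parametrization is smooth, so $t\mapsto\pi^t$ is smooth and
$\partial_t\pi^t=\psi_t\pi^t$ with $\psi_t$ additive.

Let $|\phi|\le1$, and let $a$ be its additive projection in $L^2(\pi^t)$. For
any decomposition $a=\bigoplus_ia_i'$,
\begin{equation}
 \partial_t\int\phi\dd\pi^t
 =\int\phi\,\psi_t\dd\pi^t
 =\int a\,\psi_t\dd\pi^t
 =\sum_i\int a_i'\dd(\rho_i'-\rho_i).
 \label{eq:derivative}
\end{equation}
Apply Lemma~\ref{lem:local}(ii) with $\lambda=\eps^{-\alpha}$. Since
$(\lambda\eps)^{-d/s}=\lambda$, it gives $N\le C\lambda$ and
$\omega\le Ce^{\lambda/2}\beta^{-m/2}$. Each row of the matrix in
Lemma~\ref{lem:global} has $m$ ones, so Hadamard's inequality allows
$\Delta=m^{N/2}$. We may thus choose
$\|a_i'\|_\infty\le\beta^{-m/2}e^{C\lambda}$. Integrate
\eqref{eq:derivative} in $t$ and take the supremum over $\phi$.
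\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:empirical}]
Put $\beta=b(r_\eps/8)^{\mathfrak d}\ge\eps^C$. For $z\in\prod_j\cX_j$,
\eqref{eq:harnack} gives $1\ge\pi(\prod_jB(z_j,r_\eps))\ge e^{-2}p(z)\beta^m$.
Hence $p\le\eps^{-C}$ on $\prod_j\cX_j$. On this set $p$ is therefore also
$(s\wedge1)$-H\"older with constant $\eps^{-C}$. Choose an $r_\eps/8$-net
$\mathcal N_i\subset\cX_i$ with at most $Cr_\eps^{-d}$ points. Let $Z$ be the
largest of the quantities
\begin{gather*}
 \sup_{x\in\cX_i}\bigl|(\wh\mu_{-i}-\mu_{-i})(p\psi)(x,\cdot)\bigr|,
 \qquad
 \beta^{-1}\max_{x\in\mathcal N_i}
 \bigl|(\wh\mu_i-\mu_i)(B(x,r_\eps/8))\bigr|,\\
 \bigl|(\wh\mu-\mu)(p\mathbf 1_E)\bigr|,
 \qquad
 \int_{\R^d}\bigl|(\wh\mu-\mu)\bigl(p\,g_\eps(w-\bary)\bigr)\bigr|\dd w,
\end{gather*}
where $1\le i\le m$ and $\psi$ is either $1$ or a coordinate of $\bary$.

To bound the expectations, replace the factors of a product measure one at a
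time and condition on the other samples. Each resulting term is a centered
empirical mean of one sample. In the first quantity, the functions are bounded
by $\eps^{-C}$ and are H\"older in $x\in\cX_i\subset\Omega$ with constant
$\eps^{-C}$. Dudley's inequality \cite{Wainwright2019} gives the bound
$\eps^{-C}n^{-1/2}$. For the others the variance bound suffices, together with
$\int\sup_zg_\eps(w-\bary(z))\dd w\le\eps^{-C}$. Changing one observation
changes $Z$ by at most $\eps^{-C}/n$, so the bounded-differences inequality
\cite{Wainwright2019} gives the tail bound. From now on, assume $Z\le1/2$.

(i) The second quantity ensures $\wh\mu_i(B(x,r_\eps/4))\ge\beta/2$ for every
$x\in\cX_i$. Put $J_i(x)=\wh\mu_{-i}p(x,\cdot)$, so that $|J_i-1|\le Z$ on
$\cX_i$. Since $\wt\mu_i=J_i\wh\mu_i/\int J_i\dd\wh\mu_i$, we have
$\wt\mu_i\ge\wh\mu_i/3$ and $\|\wt\mu_i-\wh\mu_i\|\le4Z$. Both models are
$\beta/6$-thick.

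(ii) We have $\|\wt\pi-p\wh\mu\|=|\int J_i\dd\wh\mu_i-1|\le Z$. Thus
$\cL^{\rm set}$ and $\cL^{\rm bar}$ are at most $\|\wh\pi-\wt\pi\|+2Z$. For
$x\in\cX_i$, define the probability measures
\[
 \wh K_x=\wh p(x,\cdot)\,\wh\mu_{-i},\qquad
 \wt K_x=p(x,\cdot)\,\wh\mu_{-i}/J_i(x).
\]
They disintegrate $\wh\pi$ and $\wt\pi$, so
\[
 \int\|\wh K_x-\wt K_x\|\,\wh\mu_i(\mathrm dx)
 \le\|\wh\pi-\wt\pi\|+\|\wh\mu_i-\wt\mu_i\|\le2\|\wh\pi-\wt\pi\| .
\]
The measures $\wh K_x,\wt K_x$ arise from $\wh K_{x'},\wt K_{x'}$ by
multiplying by the same function
$\zeta=\exp((c(x',\cdot)-c(x,\cdot))/\eps)$ and normalizing. This operation
increases distances by a factor of at most $2\sup\zeta/\inf\zeta$, which is at
most $2e$ if $|x-x'|\le r_\eps$. Averaging over $x'\in B(x,r_\eps)$ with
respect to $\wh\mu_i$ yields
\begin{equation}
 \sup_{x\in\cX_i}\|\wh K_x-\wt K_x\|\le8e\beta^{-1}\|\wh\pi-\wt\pi\| .
 \label{eq:sections}
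\end{equation}
Finally, $\wh T_i(x)=\wh K_x\bary(x,\cdot)$, and the definition of $Z$ gives
$|\wt K_x\bary(x,\cdot)-T_i(x)|\le CZ$. This bounds $\cL^{\rm map}$.

(iii) Put $u_i=\wh f_i-f_i+\eps\log J_i$. With $\zeta$ as above, the
definitions give
\[
 u_i(x)-u_i(x')=-\eps\log\frac{\wh K_{x'}\zeta}{\wt K_{x'}\zeta},
 \qquad\text{so}\qquad
 |u_i(x)-u_i(x')|\le\eps\,\frac{\sup\zeta}{\inf\zeta}\,
 \|\wh K_{x'}-\wt K_{x'}\| .
\]
The ratio $\sup\zeta/\inf\zeta$ is always at most $e^{C/\eps}$, and is at most
$e$ if $|x-x'|\le r_\eps$. Use \eqref{eq:sections} and $|\log J_i|\le2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\{Z\le1/2\}$, Theorem~\ref{thm:stability} and
Lemma~\ref{lem:empirical}(i) give
$\|\wh\pi-\wt\pi\|\le\exp(C\eps^{-\alpha})Z$. Moreover,
$\eps\log(\mathrm d\wh\pi/\mathrm d\wt\pi)$ equals $\bigoplus_i(\wh f_i-f_i)$
up to a constant. By Pinsker's inequality,
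\[
 \|\wh\pi-\wt\pi\|^2
 \le\KL(\wh\pi\mid\wt\pi)+\KL(\wt\pi\mid\wh\pi)
 =\frac1\eps\sum_i\int(\wh f_i-f_i)\dd(\wh\mu_i-\wt\mu_i)
 \le\frac{CZ}\eps .
\]
Parts (ii) and (iii) of Lemma~\ref{lem:empirical} now give
\[
 \cL\le\eps^{-C}\min\bigl\{\sqrt Z,\ \exp(C\eps^{-\alpha})Z\bigr\},
 \qquad\cL^{\rm pot}\le e^{C/\eps}Z .
\]
All four losses are bounded by $C$, so these inequalities also hold on
$\{Z>1/2\}$. The bounds on $Z$ and Jensen's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We use \eqref{eq:derivative} with different cells. Partition $S_1$ and $S_2$
into at most $Cr_\eps^{-d}$ sets of diameter at most $r_\eps$. For $i\ge3$,
take the chain components of $S_i$. Then $N\le Cr_\eps^{-d}\le\eps^{-C}$. In a
shortest chain, nonconsecutive points are more than $r_\eps$ apart, so the
chain has at most $Cr_\eps^{-d}$ points. Lemma~\ref{lem:local}(i) therefore
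gives $\omega\le\eps^{-C}\beta^{-1/2}$.

Expand a minor of the matrix in Lemma~\ref{lem:global} along its columns with
$i\ge3$, of which there are at most $k$. This produces at most $N^k$ terms.
Each is, up to sign, a minor of the edge--vertex incidence matrix of a
bipartite multigraph, and so lies in $\{0,\pm1\}$. Thus
Lemma~\ref{lem:global} applies with $\Delta=N^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
As before, it suffices to bound the losses by multiples of $Z$ on
$\{Z\le1/2\}$. Two sample points in one connected component of $\cX_i$ are
joined by a sequence in $\cX_i$ with steps at most $r_\eps/2$. The sample is
$r_\eps/4$-dense, so they are chain-connected in the sample.
Proposition~\ref{prop:poly} thus gives $D\le\eps^{-C(k+1)}Z$, and
Lemma~\ref{lem:empirical}(ii) proves (i).

For (ii), take $k=m-2$. If $i\ge2$, any two points of $\cX_i$ are joined in
$\cX_i$ by at most $Cr_\eps^{-d}$ steps of length at most $r_\eps$.
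Lemma~\ref{lem:empirical}(iii) gives
$\osc_{\cX_i}(\wh f_i-f_i)\le\eps^{-C}Z$. For the first potential,
\[
 (\wh f_1-f_1+\eps\log J_1)(x)
 =-\eps\log\wt K_x\exp\Bigl(\eps^{-1}\bigoplus_{j\ge2}(\wh f_j-f_j)\Bigr),
\]
and the oscillation of the right side is at most
$\sum_{j\ge2}\osc_{\cX_j}(\wh f_j-f_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
(i) The set $V$ lies in a rectangle of area $O(M^d)$. Each vertex is a corner
of a unit square whose four corners are in $V$, so it lies in a face. In $\Z^2$
it lies in six faces. In particular, $|V|\le3F$.

Rectangles assigned to different clusters are at distance at least $3$, unless
they are the two arms of one edge. Consider two such arms with pinch $v$, and
the function $z\mapsto(z_1-z_2)-(v_1-v_2)$. Away from $v$, it is at most $-1$
on the lattice points of one arm and at least $1$ on those of the other. It
varies by at most $1$ on a face. Hence each face lies in a single $V_\cC$.
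Since $v\pm(e_1+e_2)\notin V$, the only faces at $v$ are $\{v-e_1,v,v+e_2\}$
and $\{v-e_2,v,v+e_1\}$, one in each arm.

(ii) Let $u\in\R^V$ satisfy $\|\sA u\|_\infty\le1$. If two faces share an edge,
their remaining vertices have the same colour, and the values of $u$ there
differ by at most $2$. Each $V_\cC$ is the vertex set of a side-connected union
of unit squares. It is therefore covered by faces that are connected through
shared edges. Take the three values of $u$ on one of these faces and subtract
their mean. This gives $\xi^\cC\in\R^3$ with
\begin{equation}
 \xi^\cC_1+\xi^\cC_2+\xi^\cC_3=0,\qquad
 |u(v)-\xi^\cC_{\chi(v)}|\le3F\quad(v\in V_\cC).
 \label{eq:rigid}
\end{equation}
If $\cC\sim_i\cC'$, the common pinch gives
$|\xi_i^\cC-\xi_i^{\cC'}|\le6F$.

Let $\mathcal K\subset\ker\sA$ be the space of functions
$v\mapsto\xi_{\chi(v)}$ with $\xi_1+\xi_2+\xi_3=0$. After subtracting an
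element of $\mathcal K$, we may assume $\xi^O=0$. Put $t_j=\xi_1^{Q_j}$. The
relations \eqref{eq:contacts} and the zero-sum condition give, successively and
with errors $O(F)$,
\begin{equation}
 \xi^{Q_j}=t_j(1,-1,0),\quad
 \xi^{R_j}=t_j(1,0,-1),\quad
 \xi^{P_j}=t_j(2,-1,-1),\quad
 t_{j+1}=2t_j .
 \label{eq:doubling}
\end{equation}
The relation $O\sim_1Q_1$ gives $t_1=O(F)$. Hence $\|u\|_\infty\le CF2^k$. By
homogeneity, $\ker\sA=\mathcal K$, and every $u$ is within Euclidean distance
$CF^{3/2}2^k\|\sA u\|_2$ of $\mathcal K$. This is the lower bound on $\sigma$.

For the upper bound, take $\xi^O=0$ and the exact vectors in
\eqref{eq:doubling} with $t_j=2^{j-1}$. Set $u(v)=\xi^\cC_{\chi(v)}$ on
$V_\cC$. The definitions agree at every pinch except that of $O\sim_1Q_1$,
where we set $u=0$. Then $\sA u$ equals $-1$ on one face and vanishes on all
others. On vertices of colour $1$, $u$ takes both values $0$ and $2^k$, so its
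distance from $\mathcal K$ is at least $2^{k-1}$. Thus $\sigma\le2^{1-k}$.

(iii) Since $\|\sA a\|_\infty\le1$, we may apply \eqref{eq:rigid} to $u=a$.
Then
\[
 1=\sum_\cC\sum_{\tau\subset V_\cC}\phi(\tau)
   \sum_{v\in\tau}\bigl(a(v)-\xi^\cC_{\chi(v)}\bigr)
 \le3F\sum_\cC\sum_{v\in V_\cC}
   \Bigl|\sum_{\tau\subset V_\cC,\ \tau\ni v}\phi(\tau)\Bigr| ,
\]
where $\tau$ ranges over faces. If $v$ is not a pinch, the last inner sum is
$(\sA^{\!\top}\phi)(v)$, of modulus at most $\sigma$. At a pinch it is the
value of $\phi$ on a single face. Let $\phi_*$ be the largest $|\phi(\tau)|$
over faces containing a pinch. We obtain $1\le9F^2(\sigma+2\phi_*)$, which
proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:folding}]
Two points of $\gamma$ are at distance $1$ only if they are consecutive.
Indeed, by parity one of them must be a midpoint and the other must have even
coordinates, and the only such neighbours of a midpoint are the ends of its
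edge.

(i) In units of $h^2$, the squared distance between the images of $v$ and $v'$
is the integer $2(v_1-v_1')^2+3|\gamma(v_2)-\gamma(v_2')|^2$. For a face, the
three squared distances are $(2,3,5)$. For a general triple there are three
cases.

If the vertices lie in one row, the squared distances are at least $(2,2,8)$.
With $t=s/2\in(0,1]$, concavity and the inequality of arithmetic and geometric
means give $3^t+5^t\le2\cdot4^t<2^t+8^t$, so there is a positive gap. If the
vertices lie in one column, the squared distances are at least $(3,3,6)$,
because three lattice points cannot be pairwise adjacent.

Otherwise, some two vertices differ in both coordinates, and the third is in a
different row from at least one of them. The squared distances are then at
least $(2,3,5)$. Equality forces the vertices to be three corners of a unit
square. Since their colours are distinct, they form a face. Without equality,
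one of the three integers is larger by at least $1$, which again gives a gap.

(ii) The vertices of a face lie in rows $j,j,j'$ with $|j-j'|=1$. The sum
$2\gamma(j)+\gamma(j')$ determines $\gamma(j)$, since $3\gamma(j)$ is its
nearest point in $3\Z^{d-1}$. It therefore determines $j$ and $j'$. The sum of
the first coordinates then determines the face. So distinct faces have distinct
values of $m\bary(\tau)$ in the lattice $h(\sqrt2\,\Z\times\sqrt3\,\Z^{d-1})$.

(iii) Every point of $[0,10W+2]\times[0,2M^{d-1}-2]$ is within bounded distance
of a square of the signal path, and each such square contains all colours. The
map $\iota$ is $Ch$-Lipschitz, and $\gamma$ visits every point of
$2\{0,\dots,M-1\}^{d-1}$. Hence the image of each colour class is $Ch$-dense in
a box that contains $\iota(V)$ and has sides of order one. A volume count
proves the claim when $r$ exceeds a large multiple of $h$. For smaller $r$, the
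point $\iota(v)$ itself suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sensitivity}]
Let $\Xi$ be the sum of $w_0(\tau)$ over triples that are not faces.
Lemma~\ref{lem:folding}(i) gives $\Xi\le(3F)^3\exp(-\kappa h^s/\eps)$, and
$h^s/\eps\ge100^{-s}\kappa_1^{-(d+s)}M^d$. Lemma~\ref{lem:circuit} gives
$F\le CM^d$ and $\sigma^2\ge e^{-CM^d}$. We can therefore fix $\kappa_1\le1$ so
small that $\Xi\le\sigma^2$. The remaining requirements are met by decreasing
$\eps_0$. Note that
\begin{equation}
 \sigma\le\eps^4,\qquad F\le C/\eps,\qquad
 h\ge\eps^{1/(d+s)}/100\ge\eps^{1/2}/100 .
 \label{eq:sizes}
\end{equation}
In particular, Lemma~\ref{lem:circuit}(iii) applies.

By \eqref{eq:singular}, every triple has
$|\theta\sum_{v\in\tau}a(v)|\le2\theta/\sigma\le2$. Hence
\begin{equation}
 \sum_{\tau\text{ not a face}}|w_\theta(\tau)-w_{-\theta}(\tau)|
 \le C\,\Xi\,\theta/\sigma\le C\theta\sigma .
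 \label{eq:leak}
\end{equation}
On a face,
\begin{equation}
 w_\theta(\tau)-w_{-\theta}(\tau)=2\sinh(\theta\phi(\tau))
 =2\theta\phi(\tau)+O(\theta\sigma).
 \label{eq:face}
\end{equation}
Put $U_\theta(v)=\sum_{\tau\ni v}w_\theta(\tau)$ and
$\Sigma_\theta=\sum_\tau w_\theta(\tau)$, with sums over all triples. Each
vertex lies in between one and six faces, so $U_{\pm\theta}$ is bounded above
and below by positive absolute constants, and $1\le\Sigma_{\pm\theta}\le CF$.
Every atom of a marginal thus has mass at least a constant multiple of
$M^{-d}$. Together with Lemma~\ref{lem:folding}(iii), this proves (i).

By \eqref{eq:leak}, \eqref{eq:face} and \eqref{eq:singular},
\[
 U_\theta(v)-U_{-\theta}(v)
 =2\theta(\sA^{\!\top}\phi)(v)+O(\theta\sigma)=O(\theta\sigma).
\]
Thus $U_\theta/U_{-\theta}=1+O(\theta\sigma)$ uniformly. Summing over one
colour gives $\Sigma_\theta/\Sigma_{-\theta}=1+O(\theta\sigma)$. This proves
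(ii).

For (iii), let $\tau_1$ be the other face at the pinch $v$. Then
$|\phi(\tau_0)+\phi(\tau_1)|\le\sigma$. Since
$T_i^\theta(\iota(v))=\sum_{\tau\ni v}w_\theta(\tau)\bary(\tau)/U_\theta(v)$,
the preceding estimates give
\begin{align*}
 T_i^\theta(\iota(v))-T_i^{-\theta}(\iota(v))
 &=\frac{2\theta\phi(\tau_0)}{U_\theta(v)}
   \bigl(\bary(\tau_0)-\bary(\tau_1)\bigr)+O(\theta\sigma),\\
 \pi^\theta(\tau_0)-\pi^{-\theta}(\tau_0)
 &=\frac{2\theta\phi(\tau_0)}{\Sigma_\theta}+O(\theta\sigma).
\end{align*}
The main terms have modulus at least $\kappa\theta hF^{-2}$ and
$\kappa\theta F^{-3}$. By \eqref{eq:sizes}, both are at least
$\kappa\eps^3\theta$, while the errors are $O(\eps^4\theta)$.

For the barycenter, let $B_0$ be the ball of radius $h/(2m)$ around
$\bary(\tau_0)$. By Lemma~\ref{lem:folding}(ii), every face $\tau$ satisfies
\[
 \int_{B_0}g_\eps(w-\bary(\tau))\dd w
 =\mathbf 1_{\{\tau=\tau_0\}}+O\bigl(e^{-\kappa h^2/\eps}\bigr).
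\]
Since $d+s>2$, \eqref{eq:sizes} shows that this error is $O(\eps^4)$. The
signed measure $\pi^\theta-\pi^{-\theta}$ has norm $O(\theta)$, and its
restriction to triples that are not faces has norm $O(\theta\sigma)$. Therefore
\[
 \int_{B_0}(\varrho^\theta-\varrho^{-\theta})
 =\pi^\theta(\tau_0)-\pi^{-\theta}(\tau_0)+O(\eps^4\theta).
\]
All three quantities are at least $\eps^4\theta$ when $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M$ as in Lemma~\ref{lem:sensitivity}. Put
$k_0=\lceil1+4\log_2(1/\eps)\rceil$ and $k_*=MH$. For small $\eps$ we have
$k_*\ge\kappa\eps^{-\alpha}\ge k_0$. Choose
\[
 k=\min\Bigl\{k_*,\ \max\bigl\{k_0,\lceil\tfrac14\log_2n\rceil\bigr\}\Bigr\},
 \qquad
 \theta=\min\Bigl\{\sigma,\ \frac{\kappa_2}{\sigma\sqrt n}\Bigr\},
\]
where $\kappa_2>0$ is a small constant. The marginals of $\pi^{\pm\theta}$
belong to $\mathfrak M_3\subset\mathfrak M_\ell$ and have the same supports. By
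Lemma~\ref{lem:sensitivity}(ii), the relative entropy between the two laws of
the observations is at most $Cn\theta^2\sigma^2\le C\kappa_2^2\le1/2$. Le Cam's
two-point bound \cite{Tsybakov2009} and Lemma~\ref{lem:sensitivity}(iii) give
$\mathcal R_{n,\eps}(\ell)\ge\eps^4\theta/8$ for each primal loss. For
$\cL^{\rm set}$ we use $E=\{\tau_0\}$.

By Lemma~\ref{lem:circuit}(ii),
$\theta\ge\eps^C\min\{2^{-k},2^kn^{-1/2}\}$. The choice of $k$ ensures
\[
 2^{-k}\ge\eps^Cn^{-1/4},\qquad
 2^kn^{-1/2}\ge\min\bigl\{n^{-1/4},\ 2^{k_*}n^{-1/2}\bigr\}.
\]
Since $k_*\ge\kappa\eps^{-\alpha}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential-lower}]
Let $\cX_1=\cX_2=\{0,e_1\}$, and let the other marginals be $\delta_0$. Define
$\pi^\pm$ by weights proportional to
\[
 \exp\Bigl(\frac{\pm\frac12(z_1-z_2)\cdot e_1-|z_1-z_2|^s}{\eps}\Bigr).
\]
These are the entropic couplings of their marginals $\mu_i^\pm$. For $i=1,2$,
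the atoms have mass $1/2+O(e^{-1/(2\eps)})$. Both models therefore belong to
$\mathfrak M_2$, and the relative entropy between the laws of the observations
is at most $Cne^{-1/\eps}\le1/2$. On $\cX_1$, up to a constant,
\[
 f_1^+(x)-f_1^-(x)=x\cdot e_1-\eps\log\frac{\mu_1^+(x)}{\mu_1^-(x)} .
\]
The oscillation of this function tends to $1$ as $\eps\downarrow0$. Le Cam's
bound proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
The polynomial entries follow from Theorem~\ref{thm:poly}, and the other upper
bounds from Theorem~\ref{thm:upper}. For the lower bounds, take
$n=\lfloor\kappa e^{1/\eps}\rfloor$ in
Proposition~\ref{prop:potential-lower}, and let $n\to\infty$ in
Theorem~\ref{thm:lower}. The factors $\eps^{\pm C}$ are absorbed because
$\log(1/\eps)=o(\eps^{-\alpha})$.
\end{proof}

\end{document}
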